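# The Message Complexity of Gradient-Variation and Small-Loss Regret in Decentralized Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized online convex optimization admits regret bounds in terms of the gradient variation $V_T$ and the comparator loss $F_T$, but the algorithm known to attain them uses every link in every round. We ask how many messages a network of $N$ agents must send to give these guarantees to a prescribed agent. The answer is a transport cost. Let $\Lambda_\gamma$ be the minimum of $\sum_e\mu_e^\gamma$ over spanning trees, where $\mu_e$ is the fraction of agents routed through edge $e$. On every connected graph, with $m$ messages per round in the message-limited regime, the minimax regret is $\Theta(N(\Lambda_1/m)^{1/2}\sqrt{F_T})$ for small loss and $\widetilde\Theta(N(\Lambda_{1/3}/m)^{3/2}\sqrt{V_T})$ for gradient variation. Thus small loss is governed by shortest paths, and gradient variation by branched transport with exponent $1/3$. The upper bound uses a multilevel gradient tracker. The lower bounds allow randomized, event-triggered messages of any length. On a network with spectral gap $\rho$, the known leading regret terms are attainable with $\mathcal O(1)$ and $\mathcal O((N\sqrt\rho)^{2/3})$ messages per round, respectively, and both rates are optimal up to logarithmic factors.

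## 1 Introduction

In decentralized online convex optimization (D-OCO), $N$ agents on a graph observe private convex losses, and an agent's decisions are evaluated on the sum of all these losses (Yan et al., 2012). Wan et al. (2025) determined the worst-case regret, up to logarithmic factors, in terms of the horizon $T$ and the spectral gap $\rho$.

Anonymous (2027) recently obtained problem-dependent guarantees. Their algorithm, DOFTRL-GT, uses blocks of $K=\Theta(\rho^{-1/2}\log N)$ rounds and has leading regret $N\min\{K^{3/2}\sqrt{V_T},\sqrt{KF_T}\}$ for convex losses. Their lower bounds show that both powers of $K$ are forced by the time information needs to cross the network.

These results treat the use of a link as free. DOFTRL-GT transmits on every edge in every round, even when the losses hardly change. When each transmission consumes energy, a second question matters:

> *How many messages does it take to exploit a benign loss sequence, and does the answer depend on the sense in which the sequence is benign?*

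| Measure | Leading regret | Messages per round, on every graph | Optimal tree | Worst network, $K=\widetilde\Theta(\rho^{-1/2})$ |
|---|---|---|---|---|
| Small loss $F_T$ | $N\sqrt{KF_T}$ | $\Theta(\Lambda_1/K)$ | shortest paths | $\widetilde\Theta(1)$ |
| Gradient variation $V_T$ | $NK^{3/2}\sqrt{V_T}$ | $\widetilde\Theta(\Lambda_{1/3}/K)$ | branched transport | $\widetilde\Theta((N\sqrt\rho)^{2/3})$ |
| Variation $\overline V_T$ of the average loss | $NK^{3/2}\sqrt{\overline V_T}$ | $\Theta(\Lambda_0/K)$ | any spanning tree | $\widetilde\Theta(N\sqrt\rho)$ |

Table 1: Message rates that are necessary and sufficient for the stated regret of a prescribed agent, for any $K$ at least a constant times its eccentricity. Additive terms independent of the horizon are omitted. DOFTRL-GT sends two messages per edge per round.

**Contributions.** We answer the question on every connected graph (Table 1).

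- In Section 3, we introduce multilevel gradient tracking. It polls $h^3$ random agents once every $h$ blocks, at all dyadic scales $h$. An edge serving a fraction $\mu$ of the agents is then used $\mathcal O(\mu^{1/3})$ times per block on average.
- In Section 4, we prove lower bounds for arbitrary protocols. They match the message rates up to universal constants for $F_T$ and $\overline V_T$. For $V_T$ they match up to $\mathcal O(\log N)$ in general, and up to constants on trees, cycles, square grids and complete graphs. We also show that a deterministic protocol, or one serving all agents at once, needs $\Theta(N/K)$ messages per round.
- In Section 5, we express the rates through the spectral gap. We also show that $\Theta(N^{2/3})$ gradient evaluations per block are necessary and sufficient for gradient-variation regret.

### 1.1 Related Works

**Communication in online learning.** Wan et al. (2022) bound regret in terms of the number of communication rounds. Yang et al. (2026) obtain nearly optimal worst-case regret with compressed messages, and Cao & Başar (2021) analyze event-triggered algorithms. The closest model is the coordinator model of Kanade et al. (2012), who count messages on a star. Their bounds depend on the horizon, and their lower bounds require an adaptive adversary or a restricted class of algorithms. We know of no earlier message lower bound for gradient-variation regret. From Anonymous (2027) we take the delay-compensated update and the shapes of the hard losses.

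**Sampling and variance reduction.** Chiang et al. (2013) and Yu et al. (2026) obtain gradient-variation bounds while sampling coordinates, with old observations as control variates. The number $N^{2/3}$ also appears in upper bounds for nonconvex SVRG (Reddi et al., 2016). Our estimator is a causal form of multilevel Monte Carlo (Giles, 2008), related to the tree estimator of Asi et al. (2021). Its analysis uses the negative smoothness term at the comparator, following Yan et al. (2024). Lower bounds by randomly signed bumps go back to Bakhvalov (1959).

**Network design.** Minimizing a concave function of edge flows is the problem of Gilbert (1967), also known as branched transport (Xia, 2003) or single-sink buy-at-bulk design. We compare it with a cut packing by the tree-embedding method of Awerbuch & Azar (1997).

## 2 Preliminaries

Let $\mathcal G=([N],\mathcal E)$ be a connected graph with $N\ge2$. Fix a target agent $i$ and let $D=\max_j\mathrm{dist}(i,j)$. Constants in $\mathcal O,\Omega,\Theta$ are universal, and a tilde hides powers of $\log N$.

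**Protocol.** The losses are fixed before play. In round $t$, agent $i$ selects $x_{t,i}\in\mathcal X$, and every agent $j$ then observes $f_{t,j}$. Each agent may then send messages to any of its neighbors, which arrive before round $t+1$. One message is one transmission across one edge. The agents know the graph and share a random string.

An algorithm has *message rate* $m$ on a class of sequences if it sends at most $mT$ messages in expectation on each of them. With $f_t=\sum_jf_{t,j}$ and $u^\star\in\arg\min_{u\in\mathcal X}\sum_tf_t(u)$, the regret is
$$\mathrm{Reg}_T(i)=\sum_{t=1}^T\big(f_t(x_{t,i})-f_t(u^\star)\big).$$

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^d$ is closed and convex, with $0\in\mathcal X$ and $\|x\|\le R$ on $\mathcal X$.*

**Assumption 2.** *Each $f_{t,j}$ is convex and $L$-smooth on $\mathbb R^d$, with $\|\nabla f_{t,j}\|\le G$ on $\mathcal X$. In small-loss statements it is also nonnegative on $\mathbb R^d$.*

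Both assumptions hold throughout, with $R,G,L>0$. The three measures of difficulty are
$$F_T=\frac1N\sum_{t=1}^Tf_t(u^\star),\qquad V_T=\frac1N\sum_{t=2}^T\sum_{j=1}^N\sup_{x\in\mathcal X}\|\nabla f_{t,j}(x)-\nabla f_{t-1,j}(x)\|^2,$$
$$\overline V_T=\frac1{N^2}\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2\le V_T.$$
The first two are those of Anonymous (2027). The algorithm is given a positive upper bound, $F$ or $V$, on the relevant measure.

**Transport costs.** For $U\subseteq[N]$, let $\mu(U)=|U|/N$ and let $\delta(U)$ be the set of edges leaving $U$. For an edge $e$ of a spanning tree $\mathcal T$, let $\mu_e$ be the fraction of agents whose tree path to $i$ uses $e$. For $\gamma\in[0,1]$, define
$$\Lambda_\gamma=\min_{\mathcal T}\sum_{e\in\mathcal T}\mu_e^\gamma,\qquad \lambda_\gamma=\max\Big\{\sum_Uy_U\,\mu(U)^\gamma:\ y\ge0,\ \sum_{U:\,e\in\delta(U)}y_U\le1\ \ \forall e\in\mathcal E\Big\},\tag{1}$$
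where $U$ ranges over the nonempty subsets of $[N]\setminus\{i\}$. In particular, $\Lambda_1$ is the average distance to $i$, and $\Lambda_0=N-1$. Our upper bounds involve the transport cost $\Lambda_\gamma$, and our lower bounds the cut packing $\lambda_\gamma$.

**Lemma 1.** *We have $\lambda_\gamma\le\Lambda_\gamma$, with equality if $\mathcal G$ is a tree. On every graph, $\Lambda_1=\lambda_1$, $\Lambda_0\le2\lambda_0$, and $\Lambda_{1/3}=\mathcal O(\lambda_{1/3}\log N)$.*

## 3 Optimistic FTRL with Multilevel Gradient Tracking

Fix an even integer $K\ge4D$ and form $Z=\lfloor T/K\rfloor$ blocks of $K$ rounds. Agent $i$ plays $x_z$ throughout block $z$, and plays $0$ in any leftover rounds. Draw a round $t_z$ uniformly from each block, independently, and set
$$a_j(z)=\nabla f_{t_z,j}(x_z),\qquad g(z)=\frac1N\sum_ja_j(z).$$
Sequences indexed by blocks are zero for $z\le0$.

A *poll* of a multiset $S$ of agents at block $z$ gives agent $i$ the average of $a_j(z)$ over $S$. The point $x_z$ travels outward in the second half of block $z-1$, and partial sums return in the first half of block $z+1$. Each message is one vector in $\mathbb R^d$, and simultaneous polls are charged separately.

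Two difficulties arise. First, a small sample has variance proportional to the heterogeneity of the gradients, even when $V_T=0$, while a large fresh sample in every block is expensive. Second, reusing a sample correlates its error with later decisions. We address them as follows.

- **Tracking at all time scales.** We expand each gradient sequence into second differences at dyadic scales. Slow components are estimated rarely from many agents, and fast components often from few.
- **Independent batches with short influence.** Each second difference has its own batch, whose error enters only $\mathcal O(h)$ estimates at scale $h$. This lets us bound the correlation one batch at a time.

Let $H$ be the power of two in $[N^{1/3},2N^{1/3})$. Let $\mathcal C$ be the set of pairs $c=(h,s)$ with $h\in\{1,2,4,\dots,H/2\}$ and $s\in[Z]$ a multiple of $h$. For a sequence $a$, define
$$\Delta_{h,s}a=a(s)-2a(s-h)+a(s-2h),$$
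$$P_ha(z)=a(s')+\frac{z-s'}h\big(a(s')-a(s'-h)\big),\qquad s'=h\lfloor z/h\rfloor.$$
Thus $P_h$ extrapolates linearly from the last two multiples of $h$. Define the weights
$$w_{h,s}(z)=\begin{cases}(z-s)/(2h),&s/h\text{ even and }s\le z<s+2h,\\ (z-s+h)/h,&s/h\text{ odd and }s\le z<s+h,\\0,&\text{otherwise.}\end{cases}$$
Lemma 4 proves the identity
$$a(z)=P_Ha(z)+\sum_{c\in\mathcal C}w_c(z)\,\Delta_ca,\qquad z\in[Z],\tag{2}$$
whose right side uses no value after time $z$. Algorithm 1 computes the first term exactly and samples the others. Below, $\Pi_{\mathcal X}$ is the Euclidean projection.

> **Algorithm 1: Optimistic FTRL with multilevel gradient tracking**
>
> 1. Independently for each $c=(h,s)\in\mathcal C$, draw a batch $S_c$ of $h^3$ i.i.d. uniform agents.
> 2. For $z=1,\dots,Z$:
>    - Play $x_z=\Pi_{\mathcal X}\big(-\eta\big[\sum_{k\le z-2}\widehat g_k+2\widehat g_{z-2}\big]\big)$.
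>    - If $H$ divides $z$, poll all agents.
>    - Poll each batch $S_{h,s}$ with $z\in\{s-2h,s-h,s\}$.
>    - When the replies arrive, set $\widehat g_z=P_Hg(z)+\sum_{c}w_c(z)\,|S_c|^{-1}\sum_{j\in S_c}\Delta_ca_j$.

### 3.1 Regret Guarantees

**Theorem 1.** *Suppose $V_T\le V$, and let $\eta=\min\{(10^5HL)^{-1},R/\sqrt{G^2+KV}\}$. Algorithm 1 has message rate $60\Lambda_{1/3}/K$, evaluates at most $5N^{2/3}T/K$ gradients, and satisfies*
$$\mathbb E\,\mathrm{Reg}_T(i)=\mathcal O\big(NKR(G+N^{1/3}LR)+NRK^{3/2}\sqrt V\big).$$

The leading term has no logarithmic factor, although there are $\Theta(\log N)$ scales. For the other two measures, the same decision rule works with simpler estimates.

**Theorem 2.** *(a) If $F_T\le F$, polling one uniform agent per block gives message rate $2\Lambda_1/K$ and*
$$\mathbb E\,\mathrm{Reg}_T(i)=\mathcal O\big(NKR(G+LR)+NR\sqrt{KLF}\big).$$
*(b) If $\overline V_T\le V$, a deterministic algorithm with message rate $2\Lambda_0/K$ gives every agent regret $\mathcal O\big(NKR(G+LR)+NRK^{3/2}\sqrt V\big)$.*

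### 3.2 Proof Sketch

We outline Theorem 1; the full proofs are in Appendices B and C.

**Messages.** A batch of size $h^3$ uses a tree edge $e$ with probability at most $\min\{1,h^3\mu_e\}$. One such batch is drawn every $h$ blocks. The traffic per block is therefore of order $\sum_h\min\{1/h,h^2\mu_e\}=\mathcal O(\mu_e^{1/3})$.

**Regret.** The error $\xi_c$ of a batch affects $\mathcal O(h)$ estimates and moves the decisions by about $\eta h\|\xi_c\|$. It therefore costs about $\eta h^2\|\xi_c\|^2$. With $h^3$ samples, this is at most $\eta$ times the average of $\|\Delta_ca_j\|^2/h$. A Bessel inequality bounds the sum of these terms over all scales by the variation of $a_j$. Smoothness absorbs the effect of the errors on later gradients.

## 4 Lower Bounds

In this section messages may have any length, agents see their entire loss functions, and silence may carry information. As in Theorem 5 of Anonymous (2027), the dimension grows with the horizon. We take $K\ge4$ and assume
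$$T\ge2KN,\qquad V\le\frac{G^2T}{2K^2N^2},\qquad F\le\frac{G^2T}{8LN},\tag{3}$$
where only the relevant one of the last two conditions is needed. The proofs are in Appendix D.

### 4.1 Gradient-Variation and Small-Loss Lower Bounds

**Theorem 3.** *For every $\mathcal G$ and $i$, there is a decision set on which every algorithm with message rate $\lambda_{1/3}/(16K)$ has*
$$\mathbb E\,\mathrm{Reg}_T(i)\ge\tfrac1{16}NRK^{3/2}\sqrt V$$
*on some linear sequence with $V_T\le V$. The same holds with $\lambda_0$ and $\overline V_T$ in place of $\lambda_{1/3}$ and $V_T$.*

**Theorem 4.** *For every $\mathcal G$ and $i$, there is a decision set on which every algorithm with message rate $\lambda_1/(16K)$ has $\mathbb E\,\mathrm{Reg}_T(i)\ge NR\sqrt{KLF/2}$ on some sequence with $F_T\le F$.*

The three exponents have one origin. Suppose a set of mass $\mu$ is cut off for $\tau$ rounds. The squared regret it can cause per unit of budget is proportional to $\mu\tau$ for $F_T$, to $\mu\tau^3$ for $V_T$, and to $\tau^3$ for $\overline V_T$. Keeping these below $K$, $K^3$ and $K^3$ requires crossing its boundary at rate $\mu^\gamma/K$, with $\gamma=1$, $1/3$ and $0$.

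Let $\mathfrak R_F,\mathfrak R_V,\mathfrak R_{\overline V}$ be the minimax expected regrets at message rate $m$ under the three constraints, on the worst decision set.

**Corollary 5.** *Fix $\mathcal G,i,R,G,L$ and $0<m\le\lambda_\gamma/(64D)$, with $\gamma=1,1/3,0$ respectively. Suppose the budget ($F$ or $V$) and the ratio of $T$ to the budget are large enough in terms of these fixed quantities. Then*
$$\mathfrak R_F=\Theta\Big(NR\sqrt{\tfrac{\Lambda_1}mLF}\Big),\qquad \mathfrak R_V=\widetilde\Theta\Big(NR\big(\tfrac{\Lambda_{1/3}}m\big)^{3/2}\sqrt V\Big),\qquad \mathfrak R_{\overline V}=\Theta\Big(NR\big(\tfrac Nm\big)^{3/2}\sqrt V\Big).$$

At the upper end of this range of $m$, the block length is already $\widetilde{\mathcal O}(D)$.

### 4.2 Deterministic Protocols and Simultaneous Guarantees

DOFTRL-GT is deterministic and serves every agent. Either property removes the advantage of branched transport.

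**Theorem 6.** *Let $N\ge8$ and let $K$ be an integer dividing $T$. On every graph there is a decision set on which the following holds for algorithms with message rate $N/(32K)$.*

*(a) Every randomized algorithm gives some agent expected regret at least $NRK^{3/2}\sqrt V/64$ on some sequence with $V_T\le V$.*

*(b) Every deterministic algorithm gives the prescribed agent $i$ at least this regret on some such sequence.*

Theorem 2(b) matches both statements, since $\overline V_T\le V_T$.

## 5 Applications

Here, necessity refers to the leading regret term under (3). The proofs are in Appendix E.

**Rates in terms of the spectral gap.** Let $\rho$ be the spectral gap of a symmetric, doubly stochastic, positive semidefinite matrix $W$ supported on $\mathcal G$. Treat $R,G,L$ as constants.

**Corollary 7.** *Leading regret $\widetilde{\mathcal O}(N\rho^{-1/4}\sqrt F)$ is attainable at message rate $\mathcal O(1)$. Leading regret $\widetilde{\mathcal O}(N\rho^{-3/4}\sqrt V)$ is attainable at rate $\mathcal O((N\sqrt\rho)^{2/3})$ if $V_T\le V$, and at rate $\mathcal O(N\sqrt\rho)$ if $\overline V_T\le V$. For all integers $n,l\ge2$, there is a network with $N=nl$ and $\rho=\Theta(l^{-2})$ on which all three rates are necessary up to logarithmic factors.*

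**Standard topologies.** On the following graphs the bounds match up to constants.

**Corollary 8.** *For $K=\Theta(D)$, the optimal message rates have the following orders.*

| Graph | $F_T$ | $V_T$ | $\overline V_T$ |
|---|---|---|---|
| Complete graph | $1$ | $N^{2/3}$ | $N$ |
| $2^p\times2^p$ grid | $1$ | $N^{1/6}$ | $N^{1/2}$ |
| Cycle | $1$ | $1$ | $1$ |

**Online finite sums.** Suppose communication is free and immediate, but each $f_{t,j}$ is accessible only through value and gradient queries made after the decision of round $t$.

**Corollary 9.** *For even $K\ge4$, leading regret $\mathcal O(NRK^{3/2}\sqrt V)$ under $V_T\le V$ is attainable with $\mathcal O(N^{2/3}T/K)$ queries, and requires $\Omega(N^{2/3}T/K)$ queries in expectation.*

## 6 Conclusion

Small loss, local gradient variation and variation of the average loss have message costs given by transport problems with exponents $1$, $1/3$ and $0$. We leave open the $\mathcal O(\log N)$ gap for $V_T$ on general graphs, and whether the factor $N^{1/3}$ in the additive term of Theorem 1 is needed. We have not treated unknown budgets, strongly convex losses, or lower bounds in fixed dimension.

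## A Auxiliary Results

### A.1 Transport Costs

**Lemma 2.** *Let $0<\gamma\le1$. Suppose a mass $1/N$ at each agent is brought to $i$ by shipments, the $k$-th carrying mass $\nu_k$ along a path of $l_k$ edges. Then $\Lambda_\gamma\le\sum_kl_k\nu_k^\gamma$.*

*Proof.* The shipments add up to a nonnegative flow $\varphi$ on directed edges. By subadditivity, $\sum_e\varphi_e^\gamma\le\sum_kl_k\nu_k^\gamma$. The flow is a convex combination of extreme flows plus a nonnegative circulation. The cost is concave and nondecreasing, so some extreme flow costs no more. An extreme flow is supported on a forest. Every agent supplies mass and $i$ is the only sink, so this forest is a spanning tree with $\varphi_e=\mu_e$. ∎

*Proof of Lemma 1.* In any spanning tree $\mathcal T$, every agent of $U$ is routed through $\delta(U)$. Hence $\mu(U)^\gamma\le\sum_{e\in\delta(U)\cap\mathcal T}\mu_e^\gamma$. Summing with weights $y_U$ gives $\lambda_\gamma\le\Lambda_\gamma$.

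If $\mathcal G$ is a tree, weight $1$ on the set below each edge gives equality. Weight $1$ on each set $\{j:\mathrm{dist}(i,j)\ge r\}$, $r\in[D]$, gives $\lambda_1\ge\Lambda_1$. Weight $1/2$ on each singleton gives
$$\lambda_\gamma\ge\tfrac12(N-1)N^{-\gamma},\tag{4}$$
and in particular $\Lambda_0\le2\lambda_0$.

For the last claim we use the theorem of Fakcharoenphol et al. (2004), with Steiner points removed by Gupta (2001). It provides a random edge-weighted tree $\mathcal S$ on $[N]$ such that, for all pairs,
$$\mathrm{dist}_{\mathcal S}\ge\mathrm{dist},\qquad\mathbb E\,\mathrm{dist}_{\mathcal S}\le\beta\,\mathrm{dist},\qquad\beta=\mathcal O(\log N).$$
Root $\mathcal S$ at $i$. Let $l_U$ be the length of the edge whose set of descendants is $U$, or $0$ if there is none. For $e=\{j,k\}\in\mathcal E$, we have $\sum_{U:e\in\delta(U)}l_U=\mathrm{dist}_{\mathcal S}(j,k)$. So $y_U=\mathbb El_U/\beta$ is feasible in (1).

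Replace each edge of $\mathcal S$ by a shortest path in $\mathcal G$. Lemma 2 gives $\Lambda_{1/3}\le\sum_Ul_U\mu(U)^{1/3}$. Taking expectations yields $\Lambda_{1/3}\le\beta\lambda_{1/3}$. ∎

### A.2 Polls

The next lemma is the shallow-light construction of Awerbuch et al. (1990).

**Lemma 3.** *If $S\cup\{i\}$ lies in a subtree with $n$ edges, then $S$ can be polled on schedule with at most $6n$ messages.*

*Proof.* Walk around the subtree from $i$ in $2n$ steps. After every $D$ steps, add a shortest path to $i$. The union has at most $3n$ edges, and its breadth-first tree from $i$ has depth at most $2D\le K/2$. Send $x_z$ down this tree and partial sums, weighted by multiplicity, back up. The result for block $z$ arrives by the middle of block $z+1$, in time to compute and send $x_{z+2}$. The points $x_1=x_2=0$ are known in advance. ∎

### A.3 Optimistic FTRL and Smoothness

For arbitrary vectors $\widehat g_z,m_z$, the points $x_z=\Pi_{\mathcal X}(-\eta[\sum_{k<z}\widehat g_k+m_z])$ satisfy
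$$\sum_z\langle\widehat g_z,x_z-u\rangle\le\frac{R^2}{2\eta}+\eta\sum_z\|\widehat g_z-m_z\|^2\qquad\text{for all }u\in\mathcal X$$
(Farina et al., 2019, Theorem 2). Our rule has $m_z=2\widehat g_{z-2}-\widehat g_{z-1}$, so $\widehat g_z-m_z=(\widehat g_z-\widehat g_{z-1})+2(\widehat g_{z-1}-\widehat g_{z-2})$. Minkowski's inequality gives
$$\sum_z\langle\widehat g_z,x_z-u\rangle\le\frac{R^2}{2\eta}+9\eta\sum_z\|\widehat g_z-\widehat g_{z-1}\|^2.\tag{5}$$

A convex $L$-smooth function $\phi$ on $\mathbb R^d$ satisfies (Nesterov, 2018, Theorem 2.1.5)
$$\phi(x)-\phi(u)\le\langle\nabla\phi(x),x-u\rangle-\frac1{2L}\|\nabla\phi(x)-\nabla\phi(u)\|^2.\tag{6}$$
If also $\phi\ge0$, evaluating $\phi$ at $u-\nabla\phi(u)/L$ shows that $\|\nabla\phi(u)\|^2\le2L\phi(u)$.

### A.4 The Causal Expansion

For $c=(h,s)$, the weight $w_c$ is nonnegative and supported in $[s,s+2h)$. Directly from its definition,
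$$\sum_zw_c(z)\le2h,\qquad\sum_zw_c(z)^2\le4h.\tag{7}$$

**Lemma 4.** *Every vector sequence $a$ with $a(z)=0$ for $z\le0$ satisfies (2) and*
$$\sum_{(h,s)\in\mathcal C}\frac{\|\Delta_{h,s}a\|^2}h\le49\sum_{z=1}^Z\|a(z)-a(z-1)\|^2.$$

*Proof.* Extend $a$ as a constant after $Z$. Let $s$ be a multiple of $2h$. Consider the three lines through $(s,a(s))$ that also interpolate $a$ at $s-2h$, $s-h$ and $s+h$, respectively. The first equals $P_{2h}a$ on $[s,s+2h)$. The second equals $P_ha$ on $[s,s+h)$, and the third equals $P_ha$ on $[s+h,s+2h)$. Their successive slope differences are $\Delta_{h,s}a/(2h)$ and $\Delta_{h,s+h}a/h$. Therefore
$$P_ha-P_{2h}a=\sum_{s\in h\mathbb Z}w_{h,s}\,\Delta_{h,s}a.$$
Terms with $s\le0$ or $s>Z$ vanish on $[Z]$. Summing over $h$ and using $P_1a=a$ proves (2).

For the inequality, write $\partial a(z)=a(z)-a(z-1)$, and use $\ell_2(\mathbb Z)$ norms for sequences. Let $E_h$ replace a sequence by its average on each interval $(s-h,s]$, $s\in h\mathbb Z$. The jumps of $E_h\partial a$ are $\Delta_{h,s}a/h$, so
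$$q_h^2:=\sum_{s\in h\mathbb Z}\frac{\|\Delta_{h,s}a\|^2}h=h\|\partial E_h\partial a\|^2.$$
Put $d_h=(E_h-E_{2h})\partial a$ for $h<H$, and $d_H=E_H\partial a$. These sequences are orthogonal and sum to $\partial a$. Since $d_h$ is constant on intervals of length $h$, we have $\|\partial d_h\|\le2\|d_h\|/\sqrt h$. As $E_h\partial a=\sum_{h'\ge h}d_{h'}$, it follows that
$$q_h\le2\sum_{h'\ge h}\sqrt{h/h'}\,\|d_{h'}\|.$$
Young's convolution inequality over dyadic scales gives $(\sum_hq_h^2)^{1/2}\le\frac2{1-2^{-1/2}}\|\partial a\|\le7\|\partial a\|$. ∎

## B Omitted Proof Details for Theorem 1

Condition on the rounds $t_1,\dots,t_Z$ until the final step, so that only the batches are random. For a random array $b=(b_j(z))$, define the seminorms
$$|b|^2=\frac1N\,\mathbb E\sum_{j}\sum_{z=1}^Z\|b_j(z)\|^2,\qquad[b]^2=\frac1N\,\mathbb E\sum_{j}\sum_{z=1}^Z\|b_j(z)-b_j(z-1)\|^2.$$
Note that $[b]\le2|b|$. Call $b$ *predictable* if $b_j(z)$ depends only on batches $S_{h,s}$ with $s<z$. With $\bar b=N^{-1}\sum_jb_j$, set
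$$\xi_c(b)=\frac1{h^3}\sum_{j\in S_c}\Delta_cb_j-\Delta_c\bar b,\qquad\widehat g_z(b)=\bar b(z)+\sum_cw_c(z)\xi_c(b).$$
Both are linear in $b$. By (2), the algorithm's estimate is $\widehat g_z=\widehat g_z(a)$.

By induction, $\widehat g_z$ depends only on batches with $s\le z$, so $a$ is predictable. Write $a=a^\star+r$, where $a_j^\star(z)=\nabla f_{t_z,j}(u^\star)$ is deterministic. Then $r$ is predictable as well.

**Lemma 5.** *For predictable $b$,*
$$\sum_ch^2\,\mathbb E\|\xi_c(b)\|^2\le49[b]^2,\qquad\mathbb E\sum_z\|\widehat g_z(b)-\bar b(z)\|^2\le196[b]^2.$$

*Proof.* Order $\mathcal C$ by $s$, breaking ties by $h$. Earlier batches determine all the vectors $\Delta_cb_j$. Hence the $\xi_c(b)$ are martingale differences, and
$$\mathbb E\|\xi_c(b)\|^2\le\frac1{h^3N}\sum_j\mathbb E\|\Delta_cb_j\|^2.$$
Lemma 4, applied to each $b_j$, gives the first bound. By orthogonality and (7), the left side of the second is at most $\sum_c4h\,\mathbb E\|\xi_c(b)\|^2\le196[b]^2$. ∎

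The next lemma controls the correlation between reused samples and decisions.

**Lemma 6.** *It holds that*
$$\mathbb E\sum_z\langle g(z)-\widehat g_z,x_z-u^\star\rangle\le42\eta\,[a]\big(14[a^\star]+58\sqrt H\,|r|\big).$$

*Proof.* The left side equals $-\sum_c\sum_zw_c(z)\,\mathbb E\langle\xi_c(a),x_z-u^\star\rangle$. Fix $c=(h,s)$ and define
$$\widetilde g_k=\begin{cases}\widehat g_k,&k<s,\\ \widehat g_k(a^\star)-w_c(k)\xi_c(a^\star),&k\ge s.\end{cases}$$
Let $\widetilde x_z$ be the output of the decision rule on $\widetilde g$. Because $a^\star$ is deterministic, $\widetilde x_z$ is a function of the batches other than $S_c$. Given those batches, $\xi_c(a)$ has mean zero. Hence $\mathbb E\langle\xi_c(a),\widetilde x_z-u^\star\rangle=0$.

For $k\ge s$, we have $\widehat g_k-\widetilde g_k=w_c(k)\xi_c(a^\star)+\widehat g_k(r)$. Projection is nonexpansive, and each estimate has coefficient at most $3$ in the decision rule. So for $z\in[Z]$ in the support of $w_c$,
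$$\|x_z-\widetilde x_z\|\le3\eta\big(2h\|\xi_c(a^\star)\|+Q_c\big),\qquad Q_c=\sum_{k\in[s,s+2h)\cap[Z]}\|\widehat g_k(r)\|.$$
By (7), the quantity to be bounded is at most
$$6\eta\sum_c\mathbb E\Big[h\|\xi_c(a)\|\big(2h\|\xi_c(a^\star)\|+Q_c\big)\Big].\tag{8}$$

At each scale, an index $k$ lies in at most two intervals $[s,s+2h)$. Since $\sum_hh<H$, Cauchy–Schwarz and Lemma 5 give
$$\sum_c\mathbb EQ_c^2\le4H\,\mathbb E\sum_k\|\widehat g_k(r)\|^2\le4H\big(|r|+14[r]\big)^2\le58^2H|r|^2.$$
Apply Cauchy–Schwarz to (8), using this bound and Lemma 5 for $a$ and $a^\star$. ∎

*Proof of Theorem 1.* **Regret.** Put $A=[a^\star]+2\sqrt H|r|$. Then $[a]\le A$ and $A^2\le5([a^\star]^2+H|r|^2)$. Lemma 5 and Minkowski's inequality give
$$\Big(\mathbb E\sum_z\|\widehat g_z-\widehat g_{z-1}\|^2\Big)^{1/2}\le[a]+28[a]\le29A.$$
The bound in Lemma 6 is at most $42\cdot29\,\eta A^2$. Apply (6) to each $f_{t_z,j}$, and then use (5) and Lemma 6. Since $5(9\cdot29^2+42\cdot29)\le5\cdot10^4$,
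$$\frac1N\mathbb E\sum_z\big(f_{t_z}(x_z)-f_{t_z}(u^\star)\big)\le\frac{R^2}{2\eta}+5\cdot10^4\,\eta\big([a^\star]^2+H|r|^2\big)-\frac{|r|^2}{2L}.\tag{9}$$
The choice of $\eta$ makes the total coefficient of $|r|^2$ nonpositive.

The intervals $(t_{z-1},t_z]$, $z\ge2$, are disjoint and shorter than $2K$. Telescoping over each and applying Cauchy–Schwarz gives
$$[a^\star]^2\le G^2+2KV_T.\tag{10}$$
Thus (9) is $\mathcal O(HLR^2+R\sqrt{G^2+KV})$.

Now average over $t_1,\dots,t_Z$. Since $x_z$ is independent of $t_z$, the expected regret on complete blocks is $NK$ times the average of the left side of (9). Leftover rounds add at most $NKGR$. This proves the regret bound.

**Messages.** Take a tree attaining $\Lambda_{1/3}$. The tree paths from $S_{h,s}$ to $i$ cover at most $\sum_e\min\{1,h^3\mu_e\}$ edges in expectation. There are at most $Z/h$ batches at scale $h$, each polled at most three times. The full polls obey the same estimate with $h=H$, because $H^3\mu_e\ge1$. By Lemma 3, the expected number of messages is at most
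$$18Z\sum_e\sum_{h\text{ dyadic}}\min\{1/h,h^2\mu_e\}\le18Z\sum_e\big(2+\tfrac43\big)\mu_e^{1/3}=60Z\Lambda_{1/3}.$$
Here the inner sum is split at $h=\mu_e^{-1/3}$ into two geometric series.

**Gradients.** Their number is at most $3Z\sum_{h<H}h^2+ZN/H\le ZH^2+ZN^{2/3}\le5ZN^{2/3}$. ∎

## C Omitted Proof Details for Theorem 2

*(a)* Let $\widehat g_z=a_{j_z}(z)$ for independent uniform agents $j_z$, polled along shortest paths. This costs at most $2\Lambda_1$ messages per block in expectation. Condition on the $t_z$ and use $a^\star$, $r$ and $|\cdot|$ as in Appendix B. The estimate is unbiased given $x_z$, and
$$\mathbb E\sum_z\|\widehat g_z-\widehat g_{z-1}\|^2\le4|a|^2\le8|a^\star|^2+8|r|^2.$$
By (5) and (6), for $\eta\le1/(144L)$ the left side of (9) is at most $R^2/(2\eta)+72\eta|a^\star|^2$. By nonnegativity, the average of $|a^\star|^2$ over the $t_z$ is at most $2LF_T/K$. Take $\eta=\min\{1/(144L),R\sqrt{K/(LF)}\}$ and conclude as in Theorem 1.

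*(b)* Let $\phi_z$ be the average of $f_t/N$ over block $z$. Compute $\widehat g_z=\nabla\phi_z(x_z)$ by polling all agents on a breadth-first tree, with $2(N-1)$ messages per block. Every agent receives $x_z$ before block $z$ and plays it.

Let $g^\star_z=\nabla\phi_z(u^\star)$. The argument for (10), applied to $f_t/N$ and averaged over the $t_z$ by Jensen's inequality, gives $\sum_z\|g_z^\star-g^\star_{z-1}\|^2\le G^2+2K\overline V_T$. By (5) and (6),
$$\sum_z\big(\phi_z(x_z)-\phi_z(u^\star)\big)\le\frac{R^2}{2\eta}+18\eta(G^2+2KV)+\Big(72\eta-\frac1{2L}\Big)\sum_z\|\widehat g_z-g_z^\star\|^2.$$
Take $\eta=\min\{1/(144L),R/\sqrt{G^2+KV}\}$, multiply by $NK$, and add the leftover rounds. ∎

## D Omitted Proof Details for Lower Bounds

### D.1 The Common Construction

Let $y$ attain $\lambda_\gamma$. For each $U$ with $y_U>0$, put
$$\tau_U=\lceil K\mu(U)^{-\gamma}\rceil\le2K\mu(U)^{-\gamma}\le T.$$
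Choose $n_U=\lfloor T/\tau_U\rfloor\ge T\mu(U)^\gamma/(4K)$ disjoint intervals of $\tau_U$ rounds. A *cell* $\omega=(U,I)$ consists of such a set and one of its intervals. We write $y_\omega,\mu_\omega,\tau_\omega$ for the values of its set. Put
$$Y=\sum_\omega y_\omega\ge\frac{\lambda_\gamma T}{4K},\qquad p_\omega=\frac{y_\omega}Y,\qquad\mathcal X=\prod_\omega\big[-R\sqrt{p_\omega},\,R\sqrt{p_\omega}\big].$$
This set satisfies Assumption 1. In any round $t$, each $U$ has at most one active cell, so
$$\sum_{\omega=(U,I):\,t\in I}p_\omega\le\frac1{\min_Un_U}\le\frac{4KN^\gamma}T.\tag{11}$$

Draw independent uniform signs $\varepsilon_\omega$. Given profiles $\alpha_\omega(t)\ge0$ supported on the intervals of the cells, define
$$f_{t,j}(x)=\sum_{\omega=(U,I):\,j\in U}\varepsilon_\omega\alpha_\omega(t)\,x^{(\omega)},\qquad A_\omega=\sum_t\alpha_\omega(t).\tag{12}$$

**Lemma 7.** *Consider losses that agree with (12) on $\mathcal X$ up to additive constants. Suppose that, for $\omega=(U,I)$, the sign $\varepsilon_\omega$ affects $f_{t,j}$ only if $j\in U$ and $t\in I$. Suppose also that $\mu_\omega A_\omega\ge\Gamma\sqrt{p_\omega}$ for all $\omega$. Then every algorithm with message rate $\lambda_\gamma/(16K)$ has expected regret at least $NR\Gamma/2$ for some choice of signs.*

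*Proof.* Expectations are over the signs and the algorithm's randomness. For $\omega=(U,I)$, let $M_\omega$ count the messages crossing $\delta(U)$ during $I$. Couple the run with a second run that has the same randomness and has $\varepsilon_\omega$ flipped. Let $\pi_\omega$ be the probability that $M_\omega>0$ in at least one of the two runs. They have the same law, so $\pi_\omega\le2\,\mathbb EM_\omega$.

The runs coincide before $I$. If $M_\omega=0$ in both, induction over the rounds of $I$ shows that all agents outside $U$ see the same losses and messages in both. Agent $i$ then makes the same decisions during $I$, and the two contributions to $\varepsilon_\omega x_{t,i}^{(\omega)}$ cancel. Therefore
$$\mathbb E\big[\varepsilon_\omega x_{t,i}^{(\omega)}\big]\ge-\pi_\omega R\sqrt{p_\omega},\qquad t\in I.$$
The best comparator has coordinates $-\varepsilon_\omega R\sqrt{p_\omega}$, so
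$$\mathbb E\,\mathrm{Reg}_T(i)\ge NR\sum_\omega\mu_\omega A_\omega\sqrt{p_\omega}\,(1-\pi_\omega)\ge NR\Gamma\Big(1-\sum_\omega p_\omega\pi_\omega\Big).\tag{13}$$
By the packing constraint in (1), each message contributes at most $1$ to $\sum_\omega y_\omega M_\omega$. Hence
$$\sum_\omega p_\omega\pi_\omega\le\frac2Y\cdot\frac{\lambda_\gamma T}{16K}\le\frac12.$$
Some choice of signs has expected regret at least the average. ∎

### D.2 Omitted Proof of Theorem 3

In the $k$-th round of its interval, let $\alpha_\omega=\sigma_\omega\min\{k-1,\tau_\omega-k\}$. This profile vanishes at both ends, and its squared increments sum to at most $\sigma_\omega^2\tau_\omega$. Since $\tau_\omega\ge4$,
$$A_\omega=\sigma_\omega\lfloor(\tau_\omega-1)^2/4\rfloor\ge\sigma_\omega\tau_\omega^2/8.$$
Different cells use different coordinates. Hence, for every choice of signs,
$$V_T\le\sum_\omega\mu_\omega\sigma_\omega^2\tau_\omega,\qquad\overline V_T\le\sum_\omega\mu_\omega^2\sigma_\omega^2\tau_\omega.$$

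- For $V_T$, take $\gamma=1/3$ and $\sigma_\omega^2=Vp_\omega/(\mu_\omega\tau_\omega)$. Then $V_T\le V$ and $\mu_\omega A_\omega\ge\frac18\sqrt{Vp_\omega\mu_\omega\tau_\omega^3}$.
- For $\overline V_T$, take $\gamma=0$ and $\sigma_\omega^2=Vp_\omega/(\mu_\omega^2\tau_\omega)$. Then $\overline V_T\le V$ and $\mu_\omega A_\omega\ge\frac18\sqrt{Vp_\omega\tau_\omega^3}$.

In both cases we may take $\Gamma=K^{3/2}\sqrt V/8$.

It remains to check the gradient bound. We have $\alpha_\omega(t)^2\le\sigma_\omega^2\tau_\omega^2/4$. This is at most $VKN^{4/3}p_\omega/2$ in the first case and $VKN^2p_\omega/2$ in the second. By (11) and (3), $\|\nabla f_{t,j}\|^2\le2VK^2N^2/T\le G^2$. Lemma 7 completes the proof. ∎

### D.3 Omitted Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Take $\gamma=1$ and profiles that are constant on their intervals, with $\alpha_\omega^2=2LFp_\omega/(\mu_\omega\tau_\omega)$. Define
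$$\psi_\omega(s)=\begin{cases}\alpha_\omega s+\alpha_\omega^2/(2L),&s\ge0,\\ \frac L2\max\{s+\alpha_\omega/L,0\}^2,&s<0,\end{cases}\qquad f_{t,j}(x)=\sum_{\omega=(U,I):\,j\in U,\ t\in I}\psi_\omega\big(\varepsilon_\omega x^{(\omega)}+R\sqrt{p_\omega}\big).$$
Each $\psi_\omega$ is convex, nonnegative and $L$-smooth. The same holds for $f_{t,j}$, whose summands use distinct coordinates. On $\mathcal X$, these losses equal (12) up to constants.

For every choice of signs, $F_T=\sum_\omega\mu_\omega\tau_\omega\alpha_\omega^2/(2L)=F$. Since $\mu_\omega\tau_\omega\ge K$, (11) and (3) give $\|\nabla f_{t,j}\|^2\le8LFN/T\le G^2$. Finally,
$$\mu_\omega A_\omega=\sqrt{2LFp_\omega\mu_\omega\tau_\omega}\ge\sqrt{2KLFp_\omega}.$$
Apply Lemma 7 with $\Gamma=\sqrt{2KLF}$. ∎

*Proof of Corollary 5.* Apply Theorems 1 and 2 with $K=2\lceil30\Lambda_\gamma/m\rceil\ge4D$. A large budget makes the additive terms smaller than the leading terms. Apply Theorems 3 and 4 with $K=\lambda_\gamma/(16m)\ge4$. Condition (3) holds when the budget and the ratio of $T$ to the budget are large. Lemma 1 compares the two values of $K$. ∎

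### D.4 Omitted Proof of Theorem 6

Use $Z=T/K$ intervals of length $K$, each with its own coordinate in $\mathcal X=[-R/\sqrt Z,R/\sqrt Z]^Z$. Use the profile $\alpha$ of Section D.2 with $\sigma^2=V/T$. Its sum over an interval is $A\ge\frac18K^{3/2}\sqrt{V/Z}$. In interval $z$, let
$$f_{t,j}(x)=\varepsilon_{z,j}\,\alpha(t)\,x^{(z)},\qquad\varepsilon_{z,j}\in\{-1,0,1\}.$$
Every such sequence has $V_T\le V$ and, by (3), gradients bounded by $G$. Each interval contributes nonnegative regret. The message budget is $NZ/32$.

*(a)* Fix a set $U$ of $\lfloor N/2\rfloor$ agents. In each interval give them a common independent uniform sign, and give the other agents $0$. Some agent outside $U$ receives at most $Z/16$ messages in expectation.

Repeat the coupling of Lemma 7 for this agent, with $M_z$ counting the messages it receives in interval $z$. If it receives none in either run, its decisions in that interval agree. The probabilities $\pi_z$ average at most $1/8$. As in (13), its expected regret is at least
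$$\tfrac78|U|\,AR\sqrt Z\ge NRK^{3/2}\sqrt V/64,$$
using $|U|\ge N/3$.

*(b)* Since the algorithm is deterministic, we may build the sequence one interval at a time. Given the past, consider the all-plus and the all-minus continuation. If either causes more than $N/16$ messages in the interval, choose it. The budget allows at most $Z/2$ such intervals.

Otherwise, let $S$ consist of $i$ and all agents that send or receive in either continuation. Then $|S|\le N/4+1\le3N/8$. Consider the mixed continuation with sign $+1$ on $S$ and $-1$ elsewhere. By induction over rounds, agents in $S$ behave as in the all-plus run. The others behave as in the all-minus run, neither sending nor receiving.

Thus $X=\sum_t\alpha(t)x_{t,i}^{(z)}$, summed over the interval, is the same in the all-plus and mixed runs. Their average signs $\bar\varepsilon$ are $1$ and at most $-1/4$, respectively. Choose the all-plus run if $X\ge0$, and the mixed run otherwise. The interval contributes
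$$N\big(\bar\varepsilon X+|\bar\varepsilon|AR/\sqrt Z\big)\ge\frac{NAR}{4\sqrt Z}.$$
Summing over at least $Z/2$ intervals gives $NRK^{3/2}\sqrt V/64$. ∎

## E Omitted Proof Details for Applications

*Proof of Corollary 7.* A Chebyshev polynomial in $W$ of degree $\mathcal O(\rho^{-1/2}\log N)$ is within $1/(2N)$ of $\mathbf{11}^\top/N$ in operator norm. All its entries are then positive, so $D=\mathcal O(\rho^{-1/2}\log N)$. Choose an even $K=\Theta(\rho^{-1/2}\log N)$ with $K\ge4D$. Hölder's inequality on a breadth-first tree gives $\Lambda_\gamma\le N^{1-\gamma}D^\gamma$. Hence
$$\Lambda_\gamma/K\le(N/K)^{1-\gamma}=\mathcal O\big((N\sqrt\rho)^{1-\gamma}\big),$$
and Theorems 1 and 2 give the upper bounds.

For the converse, take $n$ disjoint paths of $l$ vertices, and join their first vertices into a clique containing $i$. In terms of graph Laplacians, let
$$W=I-\tfrac15\big(\mathcal L_{\rm paths}+\mathcal L_{\rm clique}/n\big).$$
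This matrix is symmetric and doubly stochastic. It is positive semidefinite because $\mathcal L_{\rm paths}\preceq4I$ and $\mathcal L_{\rm clique}/n\preceq I$.

Let $\mathcal L$ be the Laplacian of one path. The eigenvalues of $5(I-W)$ are those of $\mathcal L$ and of $\mathcal L+e_1e_1^\top$. Their smallest positive eigenvalues are $4\sin^2\frac\pi{2l}$ and $4\sin^2\frac\pi{4l+2}$, so $\rho=\Theta(l^{-2})$.

Giving weight $1$ to each proper tail of each path shows that
$$\lambda_\gamma\ge n\sum_{k=1}^{l-1}(k/N)^\gamma=\Omega(N^{1-\gamma}l^\gamma).$$
Apply Theorems 3 and 4 with $K$ a sufficiently large polylogarithmic multiple of $l$. ∎

*Proof of Corollary 8.* On all three graphs, $\Lambda_1=\Theta(D)$ and $\Lambda_0=N-1$. It remains to treat $\gamma=1/3$.

On the complete graph, the star gives $\Lambda_{1/3}\le N^{2/3}$, matching (4). On the cycle, $\Omega(N)=\lambda_1\le\lambda_{1/3}\le\Lambda_{1/3}\le N$.

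On the grid, move the mass of each dyadic square of side $2^q$, $q<p$, from its lower-left corner to that of its parent square. Stage $q$ costs at most
$$\frac N{4^q}\cdot2^{q+1}\Big(\frac{4^q}N\Big)^{1/3}=2N^{2/3}2^{-q/3}.$$
The final move to $i$ costs at most $2\sqrt N$. Lemma 2 and (4) show that $\lambda_{1/3}$ and $\Lambda_{1/3}$ are both $\Theta(N^{2/3})$. Dividing by $K=\Theta(D)$ gives the table. ∎

*Proof of Corollary 9.* For the upper bound, simulate Algorithm 1 on the complete graph and apply Theorem 1.

For the lower bound, use Sections D.1 and D.2 with $\gamma=1/3$ and weight $1$ on all $N$ singletons, so that $N^{2/3}$ replaces $\lambda_{1/3}$. For $\omega=(\{j\},I)$, let $M_\omega$ count all queries to the functions $f_{t,j}$ with $t\in I$. If $M_\omega=0$, flipping $\varepsilon_\omega$ leaves the run unchanged. Each query is counted by at most one cell. These are the only two properties of $M_\omega$ used in Lemma 7. Hence an algorithm making at most $N^{2/3}T/(16K)$ queries in expectation has expected regret at least $NRK^{3/2}\sqrt V/16$ on some sequence with $V_T\le V$. ∎
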